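# Project Submission Games under BasicAV, Phragmén, and Equal Shares: Equilibrium Existence Is $\Sigma_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a project submission game, proposers decide which of their projects to enter into a participatory budgeting election, and each wants to receive as much funding as possible. Faliszewski et al. showed that deciding whether such a game has a pure Nash equilibrium is NP-hard and coNP-hard for BasicAV, Phragmén, and the Method of Equal Shares (MES). We prove that the problem is $\Sigma_2^p$-complete for all three rules, already for two proposers. With costs in binary, one voter suffices for BasicAV and MES, and two voters with party-list preferences suffice for Phragmén. For Phragmén and MES, $\Sigma_2^p$-completeness also holds for unit costs, with an unbounded number of voters who approve at most two projects each. For Phragmén with one voter the problem is $\Delta_2^p$-complete. For BasicAV and MES with one voter and unary costs it is NP-complete.

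## 1 Introduction

In participatory budgeting (PB), residents vote on how to divide a budget among proposed projects. A group with several ideas need not put all of them on the ballot, and it may do better by holding some back.

Suppose that a town has 9 units to spend and that every resident approves every project. The town uses Phragmén's rule, which in this situation funds the cheapest projects first. A library and a sports club have two ideas each.

| Proposer | Cost of small project | Cost of large project |
|---|---|---|
| Library | 3 | 4 |
| Club | 3 | 5 |

If everything is submitted, each group receives 3. The library does better by withdrawing its small project, and then so does the club. Now the library can bring its small project back and receive 7, which leaves the club with nothing. The club brings its own small project back, and the groups are where they started.

Faliszewski, Janeczko, Kaczmarczyk, Lisowski, and Pierczyński [1] model such situations as *project submission games*. Their main theorem says that deciding whether a pure Nash equilibrium exists is both NP-hard and coNP-hard for BasicAV, Phragmén, and MES. They expect the exact complexity to lie on the second level of the polynomial hierarchy. They also ask whether the problem is intractable for Phragmén on party-list profiles.

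We settle both matters and determine the complexity of several restrictions. Costs are in binary unless the table says otherwise.

| Rules | Restriction | Shown in [1] | This paper |
|---|---|---|---|
| BasicAV, MES | one voter | NP- and coNP-hard | $\Sigma_2^p$-complete (Theorem 4.2) |
| Phragmén | party-list, two voters | open | $\Sigma_2^p$-complete (Theorem 4.2) |
| Phragmén, MES | unit costs | NP- and coNP-hard | $\Sigma_2^p$-complete (Theorem 4.3) |
| Phragmén | one voter | open | $\Delta_2^p$-complete (Theorem 5.1) |
| BasicAV, MES | one voter, unary costs | not considered | NP-complete (Theorem 5.4) |

The reductions for equilibrium existence in [1] use at least three proposers. All of ours use two, which is the minimum, because a game with one proposer always has an equilibrium.

Our main tool is the use of unfunded projects as threats. One proposer has many strategies that earn the same amount, and has to find one that deters every deviation of the other. Related work is discussed in Section 6.

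## 2 Preliminaries

We use the model of [1]. An *election* consists of a set $C$ of projects, a collection $V$ of voters, and a budget $B\in\mathbb N$. Each project $c$ has a positive integer cost, $\mathrm{cost}(c)$, and the cost of a set is the sum of the costs of its members. Each voter approves a subset of $C$ and is a *supporter* of these projects.

In the *multiwinner* setting all costs equal 1. Preferences are *party-list* if any two projects have equal or disjoint sets of supporters. We write $[k]=\{1,\dots,k\}$.

**Participatory Budgeting Rules.** Each rule builds a set of funded projects, called the *outcome*. Ties are resolved by an order $\succ$ that is part of the input. A project *fits* if its cost plus the amount spent so far is at most $B$.

- **BasicAV** scans the projects by nonincreasing number of supporters and funds each one that fits.
- **Phragmén** lets every voter earn money at rate 1, starting from zero. A project is considered once, at the first moment when its supporters jointly hold its cost. If it fits, it is funded and their balances are reset to zero. Otherwise it is dropped.
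- **MES** (with cost utilities and without completion) gives each voter $v$ a balance $b(v)=B/|V|$. A project $c$ is $\rho$-affordable if the amounts $\min(b(v),\rho\cdot\mathrm{cost}(c))$, summed over its supporters, equal $\mathrm{cost}(c)$. The rule repeatedly funds a project that is affordable for the least $\rho$ and charges these amounts. It stops when no remaining project is affordable.

All three rules run in polynomial time. Suppose that there is one voter, who approves everything. Then BasicAV and MES both scan the projects in the order $\succ$ and fund those that fit. Phragmén does the same in order of nondecreasing cost.

**Complexity.** Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$ and $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$. All reductions are polynomial-time many-one. Besides the NP-completeness of 3-SAT, we use three known results.

1. **Subset-Sum-Interval** is $\Sigma_2^p$-complete [2]. The input consists of positive integers $q_1,\dots,q_k,R$, and $r\le k$. Write $q(J)=\sum_{j\in J}q_j$. The question is whether some $\alpha\in\{0,\dots,2^r-1\}$ satisfies $q(J)\ne R+\alpha$ for all $J\subseteq[k]$.
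2. Given a 3-CNF formula $\psi(\mathbf x,\mathbf y)$, it is $\Sigma_2^p$-complete to decide whether some assignment to $\mathbf x$ makes $\psi$ unsatisfiable [3, 4].
3. Given a Boolean formula, it is $\Delta_2^p$-complete to decide whether it is satisfiable and its lexicographically greatest satisfying assignment sets the last variable to true [5].

## 3 Project Submission Games

A *project submission game* (PSG) for a rule $f$ is an election whose projects are partitioned among proposers $P_1,\dots,P_\ell$. We identify each proposer with the set of projects it owns. A strategy of $P_i$ is a nonempty subset of $P_i$. Given a profile of strategies, $f$ is run on the submitted projects, and the utility $u_i$ is the total cost of the funded projects of $P_i$. A profile is a *Nash equilibrium* (NE) if no proposer can increase its utility by changing only its own strategy.

**Definition 3.1.** In $f$-NE Existence we are given a PSG for $f$ and ask whether it has an NE.

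As noted in [1], the problem is in $\Sigma_2^p$ for our three rules: one guesses a profile and verifies that no deviation is profitable. In all our reductions the two proposers are called $X$ and $Y$.

## 4 Theoretical Analysis

We first check that the introductory example has no equilibrium. The corresponding example for Phragmén in [1, Proposition 4.1] gives each project its own group of voters.

**Proposition 4.1.** *There is a Phragmén-PSG with two proposers and one voter that has no NE.*

*Proof.* Name the projects by their costs. Let $X$ own $\{3,4\}$, let $Y$ own $\{3',5\}$, and let $B=9$. The voter approves everything. If $Y$ submits $3'$, the only best response of $X$ is $\{4\}$, and the only best response to that is $\{5\}$. If $Y$ plays $\{5\}$, the only best response of $X$ is $\{3,4\}$, and every best response to that contains $3'$. ∎

Our main result strengthens [1, Theorem 4.2].

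**Theorem 4.2.** *With costs in binary, NE Existence is $\Sigma_2^p$-complete for games with two proposers in each of the following cases:*

1. *the rule is BasicAV or MES, and there is one voter;*
2. *the rule is Phragmén, and there are two voters with party-list preferences.*

*Proof.* We reduce from Subset-Sum-Interval. Put $M=2(q([k])+R+2^r)$. For all $\alpha\in\{0,\dots,2^r-1\}$ and $J\subseteq[k]$ we have

$$2\,|R+\alpha-q(J)|<M. \tag{1}$$

**BasicAV and MES.**

*Construction:* Let $T=kM-R$ and $B=4kM$. The voter approves all projects, and $\succ$ follows the rows of this table.

| Projects | Owner | Costs |
|---|---|---|
| safe project $y^*$ | $Y$ | $B-2^r$ |
| bit projects $a_i$, $i\in[r]$ | $X$ | $2^{i-1}$ |
| number projects $b_j$, $j\in[k]$ | $Y$ | $M-q_j$ |
| $k$ padding projects | $Y$ | $M$ |
| blocker $z$ | $X$ | $B-T+1$ |
| prize $p$ | $Y$ | $B-T$ |
| $r+1$ closing projects | $X$ | $1,2,4,\dots,2^r$ |

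*Correctness:* If $Y$ submits $y^*$, then $u_Y=B-2^r$, because every other project of $Y$ costs more than $2^r$.

Suppose that $Y$ does not submit $y^*$. Then all submitted bit, number, and padding projects are funded. Their total cost is
$$\sigma=\alpha+hM-q(J),$$
where $\alpha$ is the cost of the submitted bit projects, $J$ indexes the submitted number projects, and $h$ counts the submitted number and padding projects. By (1),

$$\sigma=T\iff h=k\ \text{ and }\ q(J)=R+\alpha. \tag{2}$$

A submitted $z$ is funded exactly when $\sigma<T$. Both $z$ and $p$ cost more than $B/2$, so a submitted $p$ is funded exactly when $\sigma\le T$ and $z$ is not funded. If $p$ is not funded, then $u_Y\le 2kM<B-2^r$.

Assume that $\alpha$ witnesses a yes-instance. Let $Y$ submit only $y^*$. Let $X$ submit $z$, bit projects of total cost $\alpha$, and closing projects of total cost $2^r-\alpha$. Then $u_X=2^r$, which is all that $y^*$ leaves. A profitable deviation of $Y$ must get $p$ funded. As $z$ is submitted, this requires $\sigma=T$, which (2) excludes. So the profile is an NE.

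Now take a no-instance, and assume that there is an NE. Let $\alpha$ be the cost of the bit projects submitted in it, and choose $J$ with $q(J)=R+\alpha$. By submitting the number projects indexed by $J$, $k-|J|$ padding projects, and $p$, proposer $Y$ would receive $B-\alpha>B-2^r$. So in the NE we have $u_Y\ge B-\alpha$, project $y^*$ is not submitted, and $p$ is funded. It follows that $u_X=\alpha$.

Proposer $X$ could get all bit projects funded, so $\alpha=2^r-1\ge1$. Since $p$ is funded, the number and padding projects submitted by $Y$ cost at most $T-\alpha<T$. By submitting only $z$, proposer $X$ would therefore receive $B-T+1>\alpha$, a contradiction.

**Phragmén.**

*Construction:* Let $N=k+2r+3$, $T=NM+1$, and $B=2T-1$. Voter $v_1$ approves the projects in the following table, whose rows are in order of increasing cost.

| Projects | Owner | Costs |
|---|---|---|
| number projects $b_j$, $j\in[k]$ | $Y$ | $M-2q_j$ |
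| $N$ padding projects | $Y$ | $M$ |
| bit projects $a_i$, $i\in[r]$ | $X$ | $M+2^i$ |
| odd project $e$ | $Y$ | $2M+2R+1$ |
| prize $p$ | $Y$ | $NM=B-T$ |

Voter $v_2$ approves only a blocker $z$. It costs $T$, belongs to $X$, and is last in $\succ$. Call the projects other than $p$ and $z$ *ordinary*. Their total cost is less than $(k+N+2r+3)M=2NM<B$.

*Correctness:* The submitted projects approved by $v_1$ are considered cheapest first. Once one of them is dropped, so are all later ones. Until then, each is bought at the time given by the corresponding partial sum of their costs. Call a profile *exact* if $T$ is one of these partial sums.

If $z$ is submitted, it is considered at time $T$. Nothing is dropped before that, because $T\le B$. As $z$ loses ties, the amount spent when it is considered is the largest partial sum not exceeding $T$, possibly 0. Since $B-T=T-1$,

$$\text{a submitted } z \text{ is funded}\iff\text{the profile is not exact.} \tag{3}$$

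The number $T$ is odd, $e$ is the only project of odd cost approved by $v_1$, and $\mathrm{cost}(\{e,p\})>T$. So a profile is exact if and only if $e$ is submitted and the submitted ordinary projects cost $T$ in total.

Let $\alpha$ be the sum of $2^{i-1}$ over the submitted $a_i$. Let $J$ index the submitted number projects, and let $h$ count the submitted number, padding, and bit projects. If $e$ is submitted, the submitted ordinary projects cost $(h+2)M+2(R+\alpha-q(J))+1$. By (1),

$$\text{the profile is exact}\iff e\text{ is submitted},\ \ h=N-2,\ \text{ and }\ q(J)=R+\alpha. \tag{4}$$

Assume that $\alpha$ witnesses a yes-instance. Let $X$ submit $z$ and the bit projects encoding $\alpha$, and let $Y$ submit the $N$ padding projects. Whatever $X$ does, the padding projects are bought by time $NM<T$. Whatever $Y$ does, $z$ is funded, by (3) and (4). These two guarantees add up to $NM+T=B$, so neither proposer can improve.

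Now take a no-instance, and assume that there is an NE. Let the bit projects submitted in it encode $\alpha$ and have total cost $A$. Choose $J$ with $q(J)=R+\alpha$. Proposer $Y$ can submit $e$, $p$, the number projects indexed by $J$, and enough padding projects to make $h=N-2$. The resulting profile is exact and gives $Y$ utility $B-A$.

So $u_Y\ge B-A$ in the NE. All ordinary projects together cost less than $B$, so those of $Y$ cost less than $B-A$. Thus $p$ is funded, and hence so are all submitted ordinary projects. It follows that $u_X=A$, that $u_Y=B-A$, and that the submitted ordinary projects cost exactly $B-\mathrm{cost}(p)=T$.

Let $X$ deviate by submitting $z$ and reversing its decision on $a_1$. The submitted ordinary projects no longer cost $T$, so $z$ is funded by (3). Then $X$ receives at least $T>2rM>A$, a contradiction. ∎

Both reductions use large costs. Under BasicAV, unit costs guarantee an NE [1, Theorem 4.3]. For the other two rules, the problem keeps its full complexity.

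**Theorem 4.3.** *In the multiwinner setting, NE Existence is $\Sigma_2^p$-complete for Phragmén and for MES, even if there are two proposers and each voter approves at most two projects.*

*Proof.* We are given a 3-CNF formula $\psi(\mathbf x,\mathbf y)$ and ask whether some assignment to $\mathbf x$ makes it unsatisfiable. Add a variable $x_0$ to $\mathbf x$ and variables $y_0,\hat y$ to $\mathbf y$. Let $\varphi$ consist of the clause $\kappa\vee\hat y$ for each clause $\kappa$ of $\psi$, together with

$$(x_0\vee y_0\vee\hat y),\qquad(\neg x_0\vee\neg y_0\vee\hat y),\qquad(\neg\hat y).$$

This formula has three properties.

- **(i)** The literal $\hat y$ occurs in every clause but one.
- **(ii)** Every assignment to $\mathbf y$ extends to an assignment that falsifies $\varphi$: put $x_0=y_0$.
- **(iii)** An assignment to $\mathbf x$ leaves $\varphi$ satisfiable if and only if it leaves $\psi$ satisfiable.

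*Construction:* The projects are divided into groups.

- Each variable in $\mathbf x$ has a group of two *literal projects*, owned by $X$.
- Each variable in $\mathbf y$ has a group of two literal projects, owned by $Y$, and one *reserve project*, owned by $X$.
- Each clause has a group with one *occurrence project* for each of its literals, owned by $Y$, and one reserve project, owned by $X$.

Let $L$ be the number of groups, and let $K$ be the number of groups of the last two kinds. Any two projects in one group *conflict*. In addition, each occurrence project of a literal $\lambda$ conflicts with the literal project $\neg\lambda$. The order $\succ$ lists literal projects first, then occurrence projects, then reserve projects.

Let $d$ be the number of conflicting pairs. For each pair, create a voter who approves exactly these two projects. Then add voters who approve one project each, until every project has exactly $d$ supporters. This gives $|V|=d(|C|-1)$. Set $B=L$ for Phragmén and $B=|C|-1$ for MES.

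*Correctness:* Given a profile, scan the submitted projects in the order $\succ$, and keep each one that conflicts with no project kept earlier. Call the resulting set $\Gamma$. It contains at most one project from each group.

Under MES every voter starts with $1/d$. A project is affordable exactly when none of its supporters has paid yet, and then $\rho=1/d$. So the outcome is $\Gamma$. Under Phragmén nothing is bought before time $1/d$, and at that time the rule buys $\Gamma$. Under both rules, therefore, the outcome contains $\Gamma$ and has at most $L$ members.

The literal projects of $X$ in $\Gamma$ depend only on the strategy of $X$ and describe a partial assignment to $\mathbf x$. The same holds for $Y$ and $\mathbf y$.

The *standard strategy* of $X$ for an assignment $\alpha$ to $\mathbf x$ consists of the literal projects true under $\alpha$ and all reserve projects. Under this strategy $\Gamma$ meets every group, so it is the whole outcome and $u_X+u_Y=L$. Moreover, $u_Y\le K$. If $u_Y=K$, then the literal projects in $\Gamma$ form a complete assignment, and $\Gamma$ contains an occurrence project from every clause. By the conflicts, this assignment satisfies $\varphi$.

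Take a yes-instance. By (iii), some $\alpha$ makes $\varphi$ unsatisfiable. Let $X$ play its standard strategy, so that $u_X\ge L-K+1$ whatever $Y$ does. Let $Y$ submit the literal projects of an assignment to $\mathbf y$ with $\hat y$ true, together with all occurrence projects of the literal $\hat y$. By (i) these are $K-1$ projects, and they all belong to $\Gamma$ whatever $X$ does. The two guarantees add up to $L$, so the profile is an NE.

Now take a no-instance and an arbitrary profile. By (iii), the partial assignment of $X$ extends to a satisfying assignment of $\varphi$. Proposer $Y$ can submit its own literal projects that are true under this assignment, and one true occurrence from each clause. All of them enter $\Gamma$, so $Y$ can obtain at least $K$.

By (ii), the partial assignment of $Y$ in the original profile extends to an assignment that falsifies $\varphi$. The corresponding standard strategy gives $X$ at least $L-K+1$. An NE would thus have $u_X+u_Y\ge L+1$, which is impossible. ∎

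The bound on ballot length is tight. If each voter approves at most one project, then preferences are party-list, and multiwinner games for these rules always have an NE [1, Theorem 4.4].

## 5 Single-Voter Games

Theorem 4.2 uses a second voter for Phragmén, and it uses binary costs in the single-voter games for BasicAV and MES. We now show that both are necessary unless the polynomial hierarchy collapses.

We will use a simple observation. Suppose that a rule scans the projects in a fixed order and funds those that fit. Then the best utility that a proposer can obtain against given opponents is computable in time polynomial in $|C|$ and $\mathrm{cost}(C)$. It suffices to use dynamic programming over the position in the order and the amount spent. Allowing the empty strategy here is harmless, as it has utility 0. For unary costs we can therefore test in polynomial time whether a profile is an NE.

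### 5.1 Phragmén

**Theorem 5.1.** *For Phragmén with one voter and binary costs, NE Existence is $\Delta_2^p$-complete. Hardness holds for two proposers, and membership holds for any number. With one voter and unary costs, the problem is in P.*

We may assume that the voter approves everything, because an unapproved project behaves like an approved one of cost $B+1$. (Here we first lower $B$ to $\mathrm{cost}(C)$ if it is larger.) Order the projects by nondecreasing cost, with ties resolved by $\succ$. The words "before", "after", and "last" refer to this order. The rule has the following description.

> (∗) A submitted project is funded if and only if the submitted projects up to and including it cost at most $B$.

For $c\in P_i$, let $O_c$ be the set of projects before $c$ that do not belong to $P_i$. Call $Z\subseteq P_i$ *admissible for $c$* if its last member is $c$ and $\mathrm{cost}(Z)+\mathrm{cost}(O_c)\le B$. Let $\mathbf s(c,Z)$ be the profile in which $P_i$ submits $Z$ and all its projects after $c$, while the other proposers submit everything.

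**Lemma 5.2.** *Suppose that an NE has a nonempty outcome $W$ with last member $c\in P_i$. Then:*

1. *$O_c\subseteq W$;*
2. *every project after $c$ costs more than $B-\mathrm{cost}(W)$;*
3. *$\mathbf s(c,Z)$ is an NE for every $Z$ of maximum cost among the sets admissible for $c$.*

*Proof.* For (1), a project $d\in O_c\setminus W$ is not submitted, by (∗). It costs no more than $c$. If its owner adds it, then all of $(W\setminus\{c\})\cup\{d\}$ is funded, so this owner gains.

For (2), suppose that the claim fails. Then the project $d$ immediately after $c$ costs at most $B-\mathrm{cost}(W)$. It is not funded, so it is not submitted, and its owner gains by adding it.

For (3), let $Z_0=W\cap P_i$. By (1), $Z_0$ is admissible, and $\mathbf s(c,Z_0)$ arises from the given NE by adding projects after $c$. By (2), its outcome is still $W$. By (∗), additional submissions by opponents never increase the utility of a deviation. Hence $\mathbf s(c,Z_0)$ is an NE.

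In this NE, $P_i$ could get $Z$ funded, so $\mathrm{cost}(Z)=\mathrm{cost}(Z_0)$. Thus $\mathbf s(c,Z)$ has outcome $O_c\cup Z$ and gives everyone the same utility as $\mathbf s(c,Z_0)$. Proposer $P_i$ faces the same opponents in both profiles and cannot improve.

Any other proposer already has all its projects before $c$ funded. If it has a profitable deviation from $\mathbf s(c,Z)$, then its last funded project $d$ under that deviation comes after $c$. The cost of the submitted projects up to $d$ does not change when $Z$ is replaced by $Z_0$. By (∗), the deviation is also profitable in $\mathbf s(c,Z_0)$, a contradiction. ∎

For a list $\mathbf x$ of positive integers, let $\mathrm{opt}(\mathbf x,T)$ be its largest subset sum that does not exceed $T$. The next lemma is a routine consequence of Krentel's theorem. We prove the form that we need.

**Lemma 5.3.** *Given lists $\mathbf x,\mathbf y$ of equal length and a positive integer $T$, it is $\Delta_2^p$-hard to decide whether $\mathrm{opt}(\mathbf x,T)\ge\mathrm{opt}(\mathbf y,T)$.*

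*Proof.* We reduce from the third problem in Section 2, with formula $\varphi(\zeta_1,\dots,\zeta_n)$. We may assume that $\varphi$ is satisfiable. Indeed, we can replace it by $(\zeta_0\wedge\varphi)\vee(\neg\zeta_0\wedge\neg\zeta_n)$, where $\zeta_0$ is a new most significant variable, without changing the answer.

Convert $\varphi$ to 3-CNF using auxiliary variables, and apply the textbook reduction to Subset Sum [6, Section 34.5.5]. This gives a target $t$ and a list that includes one number for each literal. Every sublist with sum $t$ contains exactly one literal number of each variable. The assignments to $\zeta_1,\dots,\zeta_n$ obtained in this way are exactly those that satisfy $\varphi$.

Multiply all numbers in the list by $2^n$, and add $2^{n-i}$ to the number of the literal $\zeta_i$ for each $i<n$. Obtain $\mathbf x$ by also adding 1 to the number of $\zeta_n$, and obtain $\mathbf y$ by instead adding 1 to the number of $\neg\zeta_n$. Put $T=2^nt+2^n-1$.

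In each list the added terms total $2^n-1$. Hence $\mathrm{opt}(\mathbf x,T)-2^nt$ is the greatest satisfying assignment, read as a binary number. Likewise, $\mathrm{opt}(\mathbf y,T)-2^nt$ is the greatest number obtained from a satisfying assignment by flipping its last bit. These two numbers have the same first $n-1$ bits. So the first is at least the second if it ends in 1, and it is smaller if it ends in 0. ∎

*Proof of Theorem 5.1.* If no project costs at most $B$, every profile is an NE. Otherwise every NE has a nonempty outcome. For each project $c$ that has an admissible set, compute one such set $Z$ of maximum cost and test whether $\mathbf s(c,Z)$ is an NE. By Lemma 5.2, an NE exists if and only if one of these tests succeeds.

Finding $Z$ is a subset-sum optimization problem, which takes polynomially many NP queries. Each test takes one more query. With unary costs, dynamic programming performs both steps in polynomial time. This proves the upper bounds.

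For hardness, take an instance of Lemma 5.3 with lists of length $k$. Write $\mu_x=\mathrm{opt}(\mathbf x,T)$ and $\mu_y=\mathrm{opt}(\mathbf y,T)$.

*Construction:* Let $M=T+\sum_i x_i+\sum_i y_i+2$ and $K=4k^2$.

- $Y$ owns $K$ *small* projects: one of cost $M-T-1$ and $K-1$ of cost $M$. Their total cost is $F=KM-T-1$.
- $X$ owns $k$ projects of cost $M$, one of cost $M+x_i$ for each $i\in[k]$, and a project $e$ of cost $3kM$.
- $Y$ owns $2k$ *large* projects: one of cost $4kM-y_i$ for each $i\in[k]$, and $k$ of cost $4kM$.

Let $B=F+4kM+T$, and break ties in favor of $Y$. The small projects come first, then those of $X$, ending with $e$, and then the large ones.

*Correctness:* We need two facts.

**(a)** The greatest cost of a set of projects of $X$ that does not exceed $B-F=4kM+T$ is $4kM+\mu_x$, and every set attaining it contains $e$.

Indeed, the projects of $X$ other than $e$ cost less than $3kM$ in total. At most $k$ of them fit with $e$, and fewer than $k$ give a total below $4kM$. With exactly $k$, the total is $4kM$ plus an arbitrary subset sum of $\mathbf x$.

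**(b)** Proposer $Y$ has a set of projects whose cost lies in $(F,\ B-4kM-\mu_x]$ if and only if $\mu_y>\mu_x$.

The integers in this interval are the numbers $KM-\delta$ with $\mu_x<\delta\le T$. Every set of projects of $Y$ costs $hM-\eta-\varepsilon(T+1)$, where $h$ is an integer, $\eta$ is a subset sum of $\mathbf y$, and $\varepsilon\in\{0,1\}$. As $\eta+\varepsilon(T+1)<M$, a cost in the interval requires $h=K$, $\varepsilon=0$, and $\mu_x<\eta\le T$. Conversely, some $k$ large projects cost $KM-\mu_y$. This proves (b).

Suppose that $\mu_x\ge\mu_y$. Let $Y$ submit the small projects, and let $X$ submit an optimal set from (a). Then $X$ plays a best response. To obtain more than $F$, proposer $Y$ needs a funded large project. In that case everything submitted by $X$ is funded, so (b) rules out a gain. The profile is an NE.

Suppose that $\mu_y>\mu_x$ and that there is an NE. We have $u_Y\ge F$, because $Y$ can secure the small projects. Let $c$ be the last funded project.

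- If $c$ is small, a project of $X$ of cost $M$ contradicts Lemma 5.2(2).
- If $c$ is large, all projects of $X$ are funded by Lemma 5.2(1). They cost more than $5kM>B-F$, contradicting $u_Y\ge F$.
- If $c$ belongs to $X$, all small projects are funded and $u_Y=F$. By (a), $u_X=4kM+\mu_x$ and $e$ is funded. So everything submitted by $X$ is funded, and (b) gives $Y$ a profitable deviation. ∎

With one voter, the binary-utility variant of MES also funds the cheapest projects first. Proposition 4.1 and Theorem 5.1 therefore hold for it as well. In particular, party-list PSGs for this variant need not have an NE, which answers the question about PSGs in [1, Appendix C].

### 5.2 BasicAV and MES with Unary Costs

The single-voter reductions in [1] start from Subset Sum, so they give no hardness for polynomially bounded costs. The problem is nevertheless hard in this case.

**Theorem 5.4.** *For BasicAV and MES with one voter and unary costs, NE Existence is NP-complete, even for two proposers. For BasicAV with unary costs, membership in NP holds for any number of voters.*

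*Proof.* Membership follows from the observation at the start of this section. For hardness, take a 3-CNF formula with $n$ variables and $m$ clauses, each with three distinct literals. Number the literals $1,\dots,2n$ so that $2i-1$ and $2i$ are complementary. Let clause $j$ have literals $t_{j,1}<t_{j,2}<t_{j,3}$, and put $t_{j,0}=0$ and $t_{j,4}=2n+1$.

*The Tags:* Let $D=2m^2+1$ and $U=D^4$. Clause $j$ has four tags,

$$\tau_{j,h}=(m+j)D^h\quad(h=1,2,3),\qquad \tau_{j,4}=1+(m-j)(D+D^2+D^3).$$

They sum to $\tau=1+2m(D+D^2+D^3)$. Adding all $4m$ tags causes no carry in base $D$, and their total is below $U$.

A collection of tags sums to $\tau$ only if it consists of the four tags of one clause. The lowest digit forces exactly one tag $\tau_{j,4}$. In digit $h$ the other tags must then contribute $m+j\le2m$, which forces exactly $\tau_{j,h}$.

*Construction:* Put

$$\theta=(4n+1)U,\qquad H=(4n+2)U,\qquad T=(2n+2)H+4nU+\tau.$$

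For $t\in[2n]$ let $L_t=tH+(t+1)U$, and note that $L_t\le(t+1)H<T$. There are three kinds of *small* projects.

- $X$ owns *step projects*: two of cost $U$ for each odd $t\in[2n]$, and one of cost $2U$ for each even $t\in[2n]$.
- $Y$ owns *clause projects* $b_{j,h}$ of cost $(t_{j,h}-t_{j,h-1})H+\tau_{j,h}$, for $j\in[m]$ and $h\in[4]$.
- $Y$ owns *balancing projects* $c_i$ of cost $H+iU$, for $0\le i\le4n$.

Let $S$ be their total cost, and put $G=S+T$ and $B=4G$. Proposer $Y$ also owns a project $g$ of cost $G$, and $X$ owns $4n+1$ *closing projects* of cost $U$. The remaining projects are *large*.

| Project | Owner | Cost | Fits when the amount spent is |
|---|---|---|---|
| $y^*$ | $Y$ | $B-\theta$ | at most $\theta$ |
| $w_t$, $t\in[2n]$ | $Y$ | $B-G-(t-1)U$ | at most $G+(t-1)U$ |
| $z_t$, $t\in[2n]$ | $X$ | $B-L_t+1$ | less than $L_t$ |
| $z$ | $X$ | $B-T+1$ | less than $T$ |
| $p$ | $Y$ | $B-T$ | at most $T$ |

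The voter approves everything, and the order is

$$y^*\succ g\succ\text{stage }0\succ\dots\succ\text{stage }2n\succ\text{balancing}\succ z\succ p\succ\text{closing}.$$

Stage 0 contains the projects $b_{j,1}$. Stage $t\ge1$ lists the step projects for $t$, then $w_t$, then $z_t$, and then all $b_{j,h+1}$ with $t_{j,h}=t$. All numbers are polynomial in $n$ and $m$.

*Correctness:* Each large project costs more than $B/2$, so at most one is funded. Until that happens, $g$ and the small projects are funded whenever they are submitted.

Let $\xi_tU$ be the cost of the submitted step projects in stages $1,\dots,t$. The projects of clause $j$ that precede $z_t$ are $b_{j,1},\dots,b_{j,h}$, where $h$ is least with $t_{j,h}\ge t$. Their total cost lies in

$$[\,t_{j,h}H,\ \ t_{j,h}H+U\,). \tag{5}$$

We claim that if $u_Y>B-\theta$, then $y^*$ is not submitted and one of the following holds:

- **(A)** $g$ and some $w_t$ are funded, and $\xi_t\le t-1$;
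- **(B)** $p$ is funded, and neither $g$ nor any $w_t$ is submitted.

Indeed, after $y^*$ no other project of $Y$ fits. Without a large project, $Y$ gets at most $S+G<B-\theta$. With $w_t$ but without $g$, it gets at most $B-G+S<B-\theta$. If both $g$ and $w_t$ are funded, then $G+\xi_tU\le G+(t-1)U$. If $p$ is funded, at most $T<G$ is spent before it, so $g$ and every $w_t$ would have fit but none was funded. This proves the claim.

Suppose that the formula has a satisfying assignment. Let $X$ choose step projects so that $\xi_t=t$ when literal $t$ is true and $\xi_t=t+1$ when it is false. This is possible, since the required increments are 0, 1, or 2 at odd stages and 0 or 2 at even stages. Let $X$ also submit $z$, all $z_t$, and all closing projects, and let $Y$ submit only $y^*$. Then $u_X=\theta$, which is all that $y^*$ leaves.

A profitable deviation of $Y$ cannot be of type (A). In one of type (B), $p$ is funded and $z$ is not, so exactly $T$ is spent before $z$. Reducing modulo $U$ shows that the submitted clause projects are the four projects of one clause. Let $t$ be a true literal of this clause. By (5), less than $tH+U+tU=L_t$ is spent before $z_t$. So $z_t$ is funded and $p$ is not, a contradiction. The profile is an NE.

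Now suppose that the formula is unsatisfiable. We first show that $Y$ can obtain at least $B-4nU$ against any strategy of $X$. If $\xi_t\le t-1$ for some $t$, then $Y$ submits $g$ and $w_t$. After $g$ no large project of $X$ fits, so $w_t$ is funded and $u_Y=B-(t-1)U$.

Otherwise, $\xi_t\ge t$ for all $t$. The literals with $\xi_t=t$ include no complementary pair, because $\xi_{2i}-\xi_{2i-1}$ is even. Hence some clause has $\xi_t\ge t+1$ for each of its literals $t$. Let $Y$ submit the four projects of this clause, $c_{4n-\xi_{2n}}$, and $p$. By (5), the amount spent before $z_t$ is at least $tH+(t+1)U$ if $t$ is in the clause, and at least $(t+1)H$ otherwise. So no $z_t$ fits, exactly $T$ is spent before $z$, and $p$ is funded. Thus $u_Y=B-\xi_{2n}U\ge B-4nU$.

An NE would therefore have $u_Y\ge B-4nU>B-\theta$, so it would be of type (A) or (B). Consider the deviation in which $X$ submits exactly the step projects, so that $\xi_t=2t$ for all $t$. In type (A) no $w_t$ then fits, and in type (B) none is submitted. In both cases $X$ receives $4nU$.

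So the NE has $u_X=4nU$ and $u_Y=B-4nU$. This excludes type (A), in which $u_Y\ge B-(2n-1)U$. In type (B), the small projects submitted by $Y$ cost $T-4nU<T$. By submitting only $z$, proposer $X$ would receive $B-T+1>4nU$, a contradiction. ∎

## 6 Related Work

The closest work is that of Faliszewski et al. [1], from which we take the model and the questions. Our proof of Theorem 4.3 also uses their idea of giving projects equal support, so that a shared voter makes two projects exclude each other. Their reductions attach an NP-hard problem to a fixed subgame without an equilibrium. In ours, the same two proposers encode the instance and create the instability.

Subset-Sum-Interval, due to Eggermont and Woeginger [2], is an established source of second-level hardness. It was used for bilevel knapsack problems by Caprara et al. [7] and for integer programming games by Carvalho et al. [8]. Pferschy and Scatamacchia [9] use it to show that the leader–follower version of a competitive knapsack game is $\Sigma_2^p$-complete. Letting one player write a target in binary, and padding item sizes with a large constant, are devices from this literature. Dragotto and Scatamacchia [10] prove $\Sigma_2^p$-completeness of pure equilibrium existence in another knapsack game. These results do not cover PSGs, where moves are simultaneous, utility equals cost, and a fixed voting rule fills a common budget.

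Among strategic nomination problems, Cleveland et al. [11] show $\Sigma_2^p$-completeness of equilibrium existence in primary elections. Cechlárová et al. [12] show NP-completeness, under many single-winner rules, for games in which each party nominates one candidate. In PB, other work studies strategic pricing [13], merging of proposals [14], and control by adding or deleting projects [15].

## 7 Conclusion

Equilibrium existence in project submission games is $\Sigma_2^p$-complete for BasicAV, Phragmén, and MES. With binary costs, this holds for two proposers and party-list preferences. With one voter the rules differ: BasicAV and MES remain $\Sigma_2^p$-complete and become NP-complete for unary costs, whereas Phragmén is $\Delta_2^p$-complete and becomes polynomial-time solvable.

We leave two cases open. One is the exact complexity for Phragmén with party-list preferences, unary costs, and more than one voter. The other is the multiwinner setting for Phragmén and MES with laminar preferences, where equilibria can fail to exist [1] but the reduction of Theorem 4.3 does not apply.
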